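\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Bayesian Multi-Opportunity Estimation with a Minimax Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of $k$ agents shares an observation $X\sim\mathcal N(\theta,I_d)$. Each agent estimates $\theta$, and the team pays the smallest squared error. We ask when the team can be exactly optimal for a proper prior while also having the smallest possible worst-case risk. For one agent, the classical answer of Strawderman and Brown is $d\ge5$. We prove that for $k$ agents such a design exists whenever $1/d+e/D<1/2$. Here $D$ is the distortion of an optimal $k$-point Gaussian quantizer, and $e$ is the least error variance that such a quantizer attains in any direction. The condition holds for every $k$ when $d\ge5$, for two to four agents when $d=4$, and for two agents when $d=3$. When the strict reverse inequality holds, no prior with regular polynomial tails gives such a design. For two agents we also give an explicit solution, based on a Student prior, in every dimension $d\ge3$.
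\end{abstract}

\section{Introduction}
In some estimation tasks, several answers may be submitted and only the best one counts. Stein and Oshman~\cite{SO} formulated this as a cooperative problem for two agents. They showed that, under a Gaussian posterior, the agents should move apart along a leading eigenvector of the posterior covariance. Their design, like its extension to $k$ agents~\cite{ZGSR}, takes the prior as given.

Suppose, for example, that two vehicles are sent to find an object, using one noisy position fix and a prior map. If the map is a Gaussian prior, both vehicles are pulled linearly toward its center, and the expected miss distance is unbounded as the object moves away from that center. Discarding the map gives the best worst-case performance, but wastes the prior information. One would like a design that is optimal for an actual probability distribution and yet, wherever the object is, does at least as well as the design that ignores the map. Such a design is called \emph{proper Bayes minimax}.

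For a single estimate of a normal mean, proper Bayes minimax rules exist exactly when $d\ge5$~\cite{Str71,Str72,Brown71}. A proper prior forces a certain amount of shrinkage, and in lower dimensions this amount is too large for minimaxity. A team has a second resource, which is the orientation of its estimates. We show that pointing the team's best-resolved direction along the observation lowers the risk by an amount of order $|\theta|^{-2}$. This has the same order as the effect of shrinkage, so it can change the critical dimension.

Our contributions are as follows.
\begin{enumerate}
\item For every team size we prove that proper Bayes minimax rules exist under one inequality, which involves only the optimal Gaussian quantizer (Theorem~\ref{th:exist}). More precisely, for any nominal prior with a finite second moment, there is a best minimax rule that is Bayes for the nominal prior plus a \emph{finite} measure.
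\item We prove that the constant in this inequality is sharp against all priors with regular polynomial tails (Theorem~\ref{th:conv}).
\item The resulting critical dimension is not monotone in the team size. It is five for one agent, three for two agents and four for three agents, and it never exceeds five (Corollary~\ref{cor}).
\item For two agents we construct a nonrandomized proper Bayes minimax rule in every dimension $d\ge3$ (Theorem~\ref{th:pair}).
\end{enumerate}
Existence is unconditional. The nonexistence statements, including the lower bounds on the critical dimensions, are proved for regular priors only.

Section~\ref{sec:form} states the problem and reviews earlier work. Section~\ref{sec:der} treats teams of any size, and Section~\ref{sec:two} treats two agents. Section~\ref{sec:conc} concludes. Three technical arguments are placed in the Appendices.

\section{Problem Formulation}\label{sec:form}
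Let $X\sim\mathcal N(\theta,I_d)$ with $\theta\in\R^d$. Put $U\triangleq\theta-X$, and let $\phi$ denote the standard normal density. A \emph{rule} $\delta$ assigns to each observation a list $t=(t_1,\dots,t_k)$ of points of $\R^d$, possibly at random. Its loss and risk are
\begin{equation}
\ell(\theta,t)\triangleq\min_i|\theta-t_i|^2,\qquad R(\theta,\delta)\triangleq\E_\theta\,\ell(\theta,\delta(X)).
\end{equation}
For a codebook $A$ of at most $k$ points, define
\begin{equation}
f_A(u)\triangleq\dist(u,A)^2,\qquad J(A)\triangleq\E f_A(U),\qquad D\triangleq\min_AJ(A).
\end{equation}
The minimax risk is $D$, and it is attained by $X+A$ for every optimal $A$~\cite[Proposition~1]{Merhav}. Thus $\delta$ is minimax if and only if $R(\theta,\delta)\le D$ for all $\theta$. A rule is \emph{Bayes} for a measure $\pi$ if it minimizes $\int R\,d\pi$. It is \emph{proper Bayes} if $\pi$ can be taken finite and nonzero.

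We use the following facts about Gaussian quantizers~\cite[Section~4]{GL}. Optimal codebooks exist, each of their points is the centroid of its Voronoi cell, and $D$ decreases strictly with $k$. It follows that a sequence of codebooks with $J\to D$ is eventually bounded and has only optimal limit points. In particular, the optimal codebooks form a compact set.

\begin{defi}
For an optimal codebook $A$ with nearest-point map $Q$, the \emph{error covariance} is $E_A\triangleq\E(U-Q(U))(U-Q(U))^T$. We set
\begin{equation}\label{eq:eta}
e\triangleq\min_{A\text{ optimal}}\lambda_{\min}(E_A),\qquad \eta\triangleq(d-2)D-2de .
\end{equation}
\end{defi}
Each $E_A$ is positive definite with trace $D$, so $0<e\le D/d$. The inequality $\eta>0$ is the same as $1/d+e/D<1/2$.

The Bayes list is an optimal quantizer of the posterior~\cite{SO,ZGSR}; in statistics its points are called principal points~\cite{Flury}. Merhav~\cite{Merhav} gives the minimax value quoted above, together with lower bounds for other models. For $k=1$, proper Bayes minimax rules were found by Strawderman~\cite{Str71}. Later constructions use Student priors~\cite{FSW} and multiple shrinkage targets~\cite{BSG}, always with $d\ge5$. These constructions rely on an explicit formula for the Bayes rule and its risk. No such formula is available for general $k$, where even the optimal Gaussian codebook is unknown. To our knowledge, proper Bayes minimaxity has not been established before for any $k\ge2$.

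Three classical ideas enter our proofs. Minimizing an average risk under a bound on the maximum risk is the restricted Bayes problem of Hodges and Lehmann~\cite{HL}; see also Bickel~\cite{Bickel}. Second-order risk expansions for general losses go back to Brown~\cite{Brown66,Brown79}. The use of a dilation to obtain an a priori bound is borrowed from Pohozaev's identity~\cite{Poh}. Our main new step is Proposition~\ref{pr:mass}, which bounds the mass of a Lagrange multiplier without any knowledge of the associated Bayes rule.

\section{Estimator Derivation}\label{sec:der}
We write $B_n$ for the closed ball of radius $n$ about the origin, $|\pi|$ for the mass of a measure, and $M:N\triangleq\tr(M^TN)$. Also $\langle x\rangle\triangleq(1+|x|^2)^{1/2}$. The letters $C,c,N$ denote positive constants that may change from line to line.

\subsection{Preliminary Calculations}
For any codebook $A$, Gaussian integration by parts gives
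\begin{equation}\label{eq:mom}
b_A\triangleq\E\nabla f_A(U)=\E[Uf_A(U)],\qquad
M_A\triangleq\E[\nabla f_A(U)U^T]=\E[(UU^T-I)f_A(U)].
\end{equation}
These are the gradient and the Hessian at $z=0$ of $z\mapsto\E f_A(U+z)$. If $A$ is optimal, the centroid condition gives $b_A=0$ and $M_A=2E_A$.

\begin{lemma}\label{le:exp}
Let $S(x)\triangleq(L^2+|x|^2)^{1/2}$ with $L\ge1$, and let $s\in\{0,2\}$. Suppose that a smooth function $w$ and a smooth vector field $h$ satisfy
\[
|\nabla^jw|\le C_0S^{s-j}\quad(0\le j\le3),\qquad|\nabla^jh|\le C_0S^{-1-j}\quad(0\le j\le2).
\]
Then, for every optimal $A$, with $M=M_A$,
\begin{equation}\label{eq:exp}
\E_\theta\big[w(X)\{D-\ell(\theta,X-h(X)+A)\}\big]
=\dv(wMh)-\tfrac12w\,h^TMh-\tfrac12M:\nabla^2w+O(S^{s-3}).
\end{equation}
The right side is evaluated at $\theta$, and the implied constant depends only on $C_0,d,k$.
\end{lemma}
\begin{proof}
The loss is $f_A(U+h(\theta-U))$. Since $S(\theta-u)/S(\theta)$ and its reciprocal are at most $1+|u|$, Taylor's formula gives
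\begin{align*}
h(\theta-U)&=h-(\nabla h)U+O(S^{-3}\langle U\rangle^N),\\
w(\theta-U)&=w-\nabla w\cdot U+\tfrac12U^T(\nabla^2w)U+O(S^{s-3}\langle U\rangle^N).
\end{align*}
Because $|\nabla f_A(u)|\le C\langle u\rangle$, both remainders contribute $O(S^{s-3})$. We may assume that $S(\theta)$ is large, since otherwise all terms of \eqref{eq:exp} are bounded.

Put $F\triangleq D-f_A(z+(I-B)U)$. The expectation of $F$ times a polynomial in $U$ is smooth in $(z,B)$ near $(0,0)$, as one sees by moving $z$ and $B$ into the Gaussian density. By \eqref{eq:mom},
\begin{align*}
\E F&=M:B-\tfrac12z^TMz+O(|z|^3+|z||B|+|B|^2),\\
\E[UF]&=-Mz+O(|z|^2+|B|),\\
\E[UU^TF]&=-M+O(|z|+|B|).
\end{align*}
Taking $z=h(\theta)$ and $B=\nabla h(\theta)$ yields \eqref{eq:exp}.
\end{proof}

The next lemma supplies two comparison rules. The first is of James--Stein type. The second also turns the codebook toward the observation, and it is the source of the constant $e$.

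\begin{lemma}\label{le:test}
Suppose that $\eta>0$.
\begin{enumerate}
\item[(a)] Some rule $\delta_a$ satisfies $R(\theta,\delta_a)\le D-c\langle\theta\rangle^{-2}$ for all $\theta$.
\item[(b)] For some rule $\delta_b$, the function
$q(\theta)\triangleq\E_\theta[\,|X|^2\{D-\ell(\theta,\delta_b(X))\}]$
is bounded and tends to a limit greater than $2D$ as $|\theta|\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\eta>0$ forces $d\ge3$. Choose an optimal $A$ and a unit vector $v$ with $E_Av=ev$. For an orthogonal matrix $O$, the codebook $OA$ is optimal and $E_{OA}=OE_AO^T$.

(a) Use the list $X-h(X)+OA$, with $h=x/S^2$ and $O$ uniformly distributed. The average of $M_{OA}$ is $(2D/d)I$. Also $\dv h\ge(d-2)S^{-2}$ and $|h|^2\le S^{-2}$. Lemma~\ref{le:exp} with $w=1$ gives
\[
D-R\ge\frac{2D}{d}\Big(d-\frac52\Big)S^{-2}-CS^{-3},
\]
where $C$ does not depend on $L$. A large $L$ proves (a).

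(b) Use the list $X-h(X)+OA$, now with $h=d\,x/\langle x\rangle^2$. Draw $O$ from a density $p(O\mid x)$ with respect to the uniform law. Writing $\omega=x/|x|$, we take
\[
p(O\mid x)\propto(\omega^TOv)^{2m}\qquad\text{for }|x|\ge1,
\]
where $m$ is an integer. Inside $B_1$ we interpolate smoothly to $p=1$ near the origin.

For $|x|\ge1$, the average of $E_{OA}$ commutes with all orthogonal maps that fix $\omega$. It therefore equals
\[
\bar E(x)=e'\omega\omega^T+e''(I-\omega\omega^T),\qquad e'+(d-1)e''=D,
\]
for constants $e',e''$. The law of $O^T\omega$ concentrates at $\pm v$ as $m\to\infty$, so $e'\to e$. Fix $m$ such that $(d-2)D-2de'>0$.

Apply Lemma~\ref{le:exp} with $L=1$ and $w=|x|^2p(O\mid x)$, and average over $O$. For $|\theta|>1$ we obtain
\[
q=2e'\dv(|x|^2h)-e'|x|^2|h|^2-\sum_{i,j}\partial_i\partial_j\big(e''|x|^2\delta_{ij}+(e'-e'')x_ix_j\big)+O(|\theta|^{-1}).
\]
The limit of this expression is
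\[
2d^2e'-d^2e'-2de''-d(d+1)(e'-e'')=dD-2de'>2D .
\]
Finally, $q$ is locally bounded, and hence bounded.
\end{proof}

\begin{lemma}\label{le:lip}
If $R(\cdot,\delta)\le D$ on $B_n$, then $R(\cdot,\delta)$ is Lipschitz on $B_{n-1}$, with a constant depending only on $d$ and $k$.
\end{lemma}
\begin{proof}
Let $\theta\in B_{n-1}$, and let $\theta_j\in B_n$ be the $2d$ points at unit distance from $\theta$ along the coordinate directions. Then
\[
\ell(\theta,t)\le2\ell(\theta_j,t)+2,\qquad(1+|\theta-x|)\phi(\theta-x)\le C\sum_j\phi(\theta_j-x).
\]
Hence $\E_\theta[(1+|U|)(1+\ell)]\le C$. The $\theta$-gradient of $\ell(\theta,t)\phi(\theta-x)$ has norm at most $(2\sqrt\ell+|U|\ell)\phi$. Integrating along segments proves the claim.
\end{proof}

\subsection{Existence of Proper Bayes Minimax Rules}
\begin{theorem}\label{th:exist}
Suppose that
\begin{equation}\label{eq:cond}
\frac1d+\frac eD<\frac12 .
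\end{equation}
For every probability measure $\pi_0$ with a finite second moment, there are a rule $\delta$ and a finite measure $\nu\ge0$ such that:
\begin{enumerate}
\item $\delta$ is minimax;
\item $\delta$ minimizes $\int R\,d\pi_0$ among all minimax rules;
\item $\delta$ is Bayes for $\pi_0+\nu$.
\end{enumerate}
If $\pi_0$ has full support, then $\delta$ is also admissible.
\end{theorem}

We first impose the minimax constraint on a ball only. Let $\pi_{0,n}$ be the restriction of $\pi_0$ to $B_{n-1}$, and consider
\begin{equation}\label{eq:Pn}
\min_\delta\int R(\theta,\delta)\,d\pi_{0,n}(\theta)\quad\text{such that}\quad R(\theta,\delta)\le D\ \text{ for all }\theta\in B_n .
\end{equation}
Projecting the estimates onto $B_n$ cannot increase the loss at any $\theta\in B_n$. We may therefore restrict the lists to the compact set $B_n^k$. All risks are then continuous in $\theta$. The rules form a convex, weakly compact set on which the risk is continuous (see Appendix~\ref{ap:lim}), so \eqref{eq:Pn} has a solution $\delta_n$.

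By Lemma~\ref{le:test}(a), some rule satisfies the constraint strictly. The Lagrange multiplier theorem in $C(B_n)$~\cite[Section~8.3]{Lue} then gives a finite measure $\nu_n\ge0$ on $B_n$ such that
\begin{equation}\label{eq:KKT}
\delta_n\text{ is Bayes for }\pi_n\triangleq\pi_{0,n}+\nu_n,\qquad R(\theta,\delta_n)=D\quad\nu_n\text{-a.e.}
\end{equation}
By the projection argument, $\delta_n$ is Bayes among all rules. The difficulty is to keep the mass of $\nu_n$ from diverging.

\begin{prop}\label{pr:mass}
Under \eqref{eq:cond}, $\sup_n|\nu_n|<\infty$.
\end{prop}
\begin{proof}
All constants below are independent of $n$. Write $R(\theta)=R(\theta,\delta_n)$, $\ell=\ell(\theta,\delta_n(X))$ and $[Y]\triangleq\int\E_\theta Y\,d\pi_n(\theta)$. Define the posterior gain and the total gain by
\[
\Gamma(x)\triangleq\max_t\int\{D-\ell(\theta,t)\}\phi(\theta-x)\,d\pi_n(\theta),\qquad G\triangleq\int\Gamma\,dx .
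\]
Since $\delta_n$ is Bayes, its list attains the maximum almost surely, for almost every $x$. Thus $G=[D-\ell]$. We have $0\le R\le D$ on $B_n$, and $R=D$ holds $\nu_n$-a.e. Therefore
\begin{equation}\label{eq:slack}
0\le G\le D,\qquad[\,|\theta|^2(D-\ell)]\le D\int|\theta|^2d\pi_0 .
\end{equation}
We shall bound $\int|x|^2\Gamma\,dx$ from above and from below.

\emph{Step 1: a weighted identity.} The function $\Gamma$ is a maximum of smooth functions over the compact set $B_n^k$, so it is locally Lipschitz. Where it is differentiable, its gradient equals that of any function attaining the maximum. Hence, for almost every $x$ and any maximizing $t$,
\[
\nabla\Gamma(x)=\int(\theta-x)\{D-\ell(\theta,t)\}\phi(\theta-x)\,d\pi_n(\theta).
\]
Both $\Gamma$ and $\nabla\Gamma$ have Gaussian decay, because $\pi_n$ has compact support. It follows that
\[
[\,|X|^2(D-\ell)]=\int|x|^2\Gamma\,dx,\qquad[X\cdot U\,(D-\ell)]=\int x\cdot\nabla\Gamma\,dx=-dG .
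\]
Since $\E|U|^2=d$, we also have $[\,|U|^2(D-\ell)]=dG-[(|U|^2-d)\ell]$. Expanding $|\theta|^2=|X+U|^2$ now gives
\begin{equation}\label{eq:id}
\int|x|^2\Gamma\,dx=[\,|\theta|^2(D-\ell)]+dG+[(|U|^2-d)\ell].
\end{equation}

\emph{Step 2: a dilation.} Let $R_\sigma(\theta)$ be the risk of $\delta_n$ when $X\sim\mathcal N(\theta,\sigma^2I)$. The lists are bounded, so $\partial_\sigma R_\sigma(\theta)$ is jointly continuous. At $\sigma=1$ it equals $\E_\theta[(|U|^2-d)\ell]$.

For $0<\lambda<1$, the rule $x\mapsto\delta_n(\lambda x)/\lambda$ has risk $\lambda^{-2}R_\lambda(\lambda\theta)$ in the original model. This rule cannot improve on the Bayes rule. Thus, as $\lambda\uparrow1$ with $n$ fixed,
\[
\lambda^2[\ell]\le\int R_\lambda(\lambda\theta)\,d\pi_n=\int R(\lambda\theta)\,d\pi_n-(1-\lambda)[(|U|^2-d)\ell]+o(1-\lambda).
\]
For $\nu_n$-almost every $\theta$ we have $R(\lambda\theta)\le D=R(\theta)$, since $\lambda\theta\in B_n$. On $B_{n-1}$, Lemma~\ref{le:lip} gives $R(\lambda\theta)\le R(\theta)+C(1-\lambda)|\theta|$. Hence
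\[
\int R(\lambda\theta)\,d\pi_n\le[\ell]+C(1-\lambda)\int|\theta|\,d\pi_0 .
\]
Combining the last two displays, dividing by $1-\lambda$ and passing to the limit, we get
\[
[(|U|^2-d)\ell]\le2[\ell]+C\le2D|\pi_n|+C .
\]
With \eqref{eq:slack} and \eqref{eq:id}, this yields
\begin{equation}\label{eq:up}
\int|x|^2\Gamma\,dx\le2D|\pi_n|+C .
\end{equation}

\emph{Step 3: the comparison rules.} Inserting $\delta_a$ into the maximum that defines $\Gamma$ gives $c\int\langle\theta\rangle^{-2}d\pi_n\le G\le D$. By Lemma~\ref{le:test}(b), there is an $\varepsilon>0$ such that $q(\theta)\ge2D+\varepsilon-C\langle\theta\rangle^{-2}$ for all $\theta$. Inserting $\delta_b$ into the maximum therefore gives
\begin{equation}\label{eq:low}
\int|x|^2\Gamma\,dx\ge\int q\,d\pi_n\ge(2D+\varepsilon)|\pi_n|-C .
\end{equation}
Comparing \eqref{eq:up} with \eqref{eq:low} shows that $\varepsilon|\pi_n|\le C$.
\end{proof}

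Theorem~\ref{th:exist} follows by passing to a limit along a subsequence. This is done in Appendix~\ref{ap:lim}.

\begin{remark}
The proof uses no uniqueness, symmetry or nondegeneracy of the optimal codebook, and no regularity of $\nu_n$. The Bayes list may jump as $x$ varies. The resulting rule may be randomized, in which case the agents need a shared random seed.
\end{remark}

\subsection{A Converse}
\begin{defi}
A prior is \emph{regular} if it has a positive $C^2$ probability density $\pi$ with $|\nabla^j\log\pi(x)|\le C\langle x\rangle^{-j}$ for $j=1,2$.
\end{defi}
All multivariate Student priors are regular. No symmetry is required.

\begin{theorem}\label{th:conv}
If $1/d+e/D>1/2$, then no Bayes rule for a regular prior is minimax.
\end{theorem}
The proof is in Appendix~\ref{ap:conv}.

\subsection{Critical Dimensions}
\begin{corollary}\label{cor}
An admissible proper Bayes minimax rule exists in each of the following cases:
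\begin{enumerate}
\item $d\ge5$ and $k$ is arbitrary;
\item $d=4$ and some optimal codebook has $E_A\ne(D/4)I$, which holds for $k=2,3,4$;
\item $d=3$ and $k=2$.
\end{enumerate}
No regular prior has a minimax Bayes rule if $d\le2$, whatever $k$ is, or if $d=k=3$.
\end{corollary}
\begin{proof}
We apply Theorem~\ref{th:exist} with a Gaussian $\pi_0$. Case 1 follows from $e\le D/d$. In case 2, $e<D/4$, which is \eqref{eq:cond}. To see that $k=2,3,4$ qualify, note that $\E Q(U)=0$, so an optimal codebook spans at most three dimensions. Hence $E_A$ has the eigenvalue $1$, while its trace is $D<4$.

For $k=2$, the optimal codebooks are $\{\pm\sqrt{2/\pi}\,v\}$ with $|v|=1$~\cite{Flury,SO}. Thus $e=1-2/\pi$ and $D=d-2/\pi$. For $d=3$ this gives $\eta=10/\pi-3>0$.

For $d\le2$ we always have $\eta<0$. For $k=3$ and $d\ge2$, Gou and Long~\cite[Theorem~1]{GouLong} proved, with a validated computation, that the optimal codebooks are centered equilateral triangles and that $D=d-27/(8\pi)$. Then $e=1-27/(16\pi)$, and for $d=3$ we get $\eta=27/(4\pi)-3<0$. Theorem~\ref{th:conv} applies in both situations.
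\end{proof}

\section{The Two-Agent Case}\label{sec:two}
Let $k=2$ and $a\triangleq\sqrt{2/\pi}$, so that $e=1-a^2$ and $D=d-1+e$. Under a flat prior, the heterarchical solution of~\cite{SO} is $X\pm av$, and the unit vector $v$ is arbitrary. We first show that $v=X/|X|$ is better than any fixed choice.

\begin{prop}\label{pr:rad}
Let $d\ge2$ and fix a unit vector $v$. For every $\theta$, the distance from $\theta$ to the pair $X\pm aX/|X|$ is stochastically smaller than its distance to $X\pm av$. The risk of the first pair is strictly less than $D$.
\end{prop}
\begin{proof}
Condition on $|U|=\varrho$, and put $\tau=|\theta|$. For either pair, let $y$ be the distance from $\theta$ to the line through the pair. The loss is $\varrho^2+a^2-2a\sqrt{\varrho^2-y^2}$, which increases strictly with $y$. We compare the probabilities of $\{y\le y_0\}$. For the radial pair $y\le\min(\tau,\varrho)$, so we may assume that $0<y_0<\min(\tau,\varrho)$.

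Define acute angles by $\sin\beta=y_0/\varrho$ and $\sin\gamma=y_0/\tau$. Let $H(x)\triangleq\int_0^x|\sin u|^{d-2}du$. For the fixed pair, the probability is $2H(\beta)/H(\pi)$.

For the radial pair, let $\psi$ be the angle between $X-\theta$ and $\theta$; its distribution function is $H/H(\pi)$. In their common plane, $\theta=(\tau,0)$ and $X=(\tau+\varrho\cos\psi,\varrho\sin\psi)$. The event $y\le y_0$ means that $X_2\cos\gamma\le|X_1|\sin\gamma$. Equivalently, $\sin(\psi-\gamma)\le\sin\beta$ or $\sin(\psi+\gamma)\le-\sin\beta$. This is the disjoint union
\[
\{\psi\le\beta+\gamma\}\cup\{\psi\ge\pi-|\beta-\gamma|\}.
\]
Its probability, multiplied by $H(\pi)$, is at least
\[
H(\beta+\gamma)+H(\beta-\gamma)=2H(\beta)+\int_0^\gamma\big(|\sin(\beta+u)|^{d-2}-|\sin(\beta-u)|^{d-2}\big)\,du .
\]
The integrand is nonnegative, because $\sin^2(\beta+u)-\sin^2(\beta-u)=\sin2\beta\,\sin2u$. This proves the stochastic ordering. It is strict when $\varrho>\tau$, since then only the fixed pair can have $y>\tau$.
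\end{proof}

\begin{theorem}\label{th:pair}
Let $d\ge3$ and $\alpha=d+\frac1{10}$. Consider the Student prior $\pi_L(\theta)\propto(L^2+|\theta|^2)^{-\alpha/2}$. For all sufficiently large $L$, it has a nonrandomized Bayes rule
\begin{equation}\label{eq:pair}
X+b_\pm(|X|)\frac X{|X|},\qquad b_\pm(r)=\pm a-\frac{\alpha r}{L^2+r^2}+O\Big(\frac1{L^2+r^2}\Big),
\end{equation}
whose risk is strictly less than $D$ at every $\theta$. Consequently, two agents have a minimax Bayes rule for some regular prior if and only if $d\ge3$.
\end{theorem}
\begin{proof}
\emph{Step 1: the Bayes pair is radial.} The prior is a scale mixture of centered isotropic Gaussians. Given $X=x$, we can therefore write $\theta=Tx+\sqrt T\,Z$, where $Z$ is standard normal and $T\in(0,1)$ is independent of $Z$.

Consider the pairs whose difference is parallel to a given unit vector $v$. Their common component orthogonal to $v$ is best taken equal to that of the posterior mean $(\E T)x$. Their least posterior loss is then $\tr\operatorname{Cov}(\theta\mid x)-\Psi(x\cdot v)$, where
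\[
\Psi(s)\triangleq\sup_{c_1,c_2}\E\max_i(2c_iY_s-c_i^2),\qquad Y_s\triangleq s(T-\E T)+\sqrt T\,Z_1 .
\]
The function $\Psi$ is convex. It is also even, because $Y_{-s}$ has the law of $-Y_s$. Hence $v=x/|x|$ is optimal, and a Bayes pair lies on the line through $0$ and $x$.

Put $S(r)=(L^2+r^2)^{1/2}$ and $\kappa(r)=\alpha r/S^2$. Appendix~\ref{ap:pair} shows that, uniformly in $r$ and in large $L$,
\begin{equation}\label{eq:b}
b_\pm=\pm a-\kappa+\varepsilon_\pm,\qquad\varepsilon_\pm=O(S^{-2}),\qquad\varepsilon_\pm'=O(S^{-3}).
\end{equation}

\emph{Step 2: large $\tau=|\theta|$.} All estimates in this step are uniform in large $L$. Let $z=U\cdot X/|X|$, and let $y$ be the distance from $\theta$ to the line through $0$ and $X$. The loss is $y^2+\min_\pm(z-b_\pm(|X|))^2$.

Since $b_\pm$ is bounded, the event $|U|>\tau/4$ contributes an exponentially small amount. On its complement, $|X|=s-z$, where $s=(\tau^2-y^2)^{1/2}$. Use polar coordinates for $X$, and take as reference law that of independent variables $z\sim\mathcal N(0,1)$ and $y^2\sim\chi^2_{d-1}$. Relative to this law, the density of $(z,y)$ is
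\[
\frac{(s-z)^{d-1}}{s\,\tau^{d-2}}=1-\frac{(d-1)z}\tau+\frac{(d-2)\{(d-1)z^2-y^2\}}{2\tau^2}+O(\tau^{-3}\langle U\rangle^N).
\]
Thus $\E_\theta y^2=d-1-(d-1)(d-2)\tau^{-2}+O(\tau^{-3})$. By \eqref{eq:b},
\[
z-b_\pm(|X|)=(1-\kappa')z+\kappa\mp a-\varepsilon_\pm+O(\tau^{-3}\langle U\rangle^N),
\]
where $\kappa,\kappa',\varepsilon_\pm$ are now evaluated at $\tau$.

Let $F\triangleq\min_\pm((1-\kappa')z+\kappa\mp a-\varepsilon_\pm)^2$. We expand as in Lemma~\ref{le:exp}, in one dimension, where $M=2e$. The first-order terms in $\varepsilon_\pm$ vanish because $\{\pm a\}$ is optimal. Under the reference law,
\[
\E F=e+e(\kappa^2-2\kappa')+O(\tau^{-3}),\quad\E[zF]=2e\kappa+O(\tau^{-2}),\quad\E[(z^2-1)F]=2e+O(\tau^{-1}).
\]
Collecting terms gives
\begin{equation}\label{eq:far}
R-D=-\frac{(1-e)(d-1)(d-2)}{\tau^2}+e\Big(\kappa^2-2\kappa'-\frac{2(d-1)\kappa}\tau\Big)+O(\tau^{-3}).
\end{equation}
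The expression in large parentheses equals $\alpha\{(\alpha-2d+4)\tau^2-2dL^2\}/S^4$. It is therefore at most $\alpha(\alpha-2d+4)_+\tau^{-2}$. Moreover,
\[
(1-e)(d-1)(d-2)>e\,\alpha(\alpha-2d+4)_+ .
\]
Indeed, this reads $1.273\ldots>1.239\ldots$ for $d=3$ and $3.81\ldots>0.14\ldots$ for $d=4$, and the right side vanishes for $d\ge5$. Hence there is a $K$, independent of $L$, such that $R<D$ for $|\theta|\ge K$.

\emph{Step 3: bounded $\theta$.} By \eqref{eq:b}, $b_\pm=\pm a+O(1/L)$ uniformly. The risk thus converges uniformly, as $L\to\infty$, to that of the radial pair in Proposition~\ref{pr:rad}. The latter risk is less than $D$, and it is continuous by Lemma~\ref{le:lip}. So $R<D$ on $B_K$ for large $L$.

The final assertion of the theorem follows from Corollary~\ref{cor}.
\end{proof}

\begin{remark}
The first term of \eqref{eq:far} is the gain from orientation, and the second is the effect of shrinkage. In dimension three, any $\alpha>3$ makes the second term positive far from the origin. The first term can compensate for it precisely because $2/\pi>3/5$. In that dimension, the risk at the origin tends to $3-6/\pi\approx1.09$ as $L\to\infty$, compared with the minimax value $3-2/\pi\approx2.36$.
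\end{remark}

\section{Conclusions}\label{sec:conc}
A team of estimators can combine exact Bayesian optimality with the best worst-case guarantee whenever $1/d+e/D<1/2$. This extends Strawderman's existence theorem to every team size. Two agents achieve the combination in dimensions three and four, where one agent cannot.

Two questions are left open. We have not shown that irregular priors are unable to succeed when the strict reverse inequality holds. We also do not settle the case of equality. For $k=1$, equality occurs at $d=4$, and both questions are answered by Brown's nonexistence theorem~\cite{Brown71}.

\appendices
\section{Proof of Theorem~\ref{th:exist}}\label{ap:lim}
We use the standard compactness of randomized rules (see the appendix to Chapter~4 of~\cite{Brown86}). If the action space is compact and metrizable, every sequence of rules has a subsequence $\delta_n$ and a limit rule $\delta$ such that
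\[
\iint F(x,t)\,\delta_n(dt\mid x)\,dx\longrightarrow\iint F(x,t)\,\delta(dt\mid x)\,dx
\]
for every $F$ that is measurable in $x$ and continuous in $t$, with $\sup_t|F|$ integrable. We apply this to the rules in \eqref{eq:KKT}, with action space $(\R^d\cup\{\infty\})^k$ and the convention $|\theta-\infty|=\infty$. By Proposition~\ref{pr:mass}, we may also assume that $\nu_n$ converges to a finite measure $\nu$ against $C_0(\R^d)$. Then $\pi_n\to\pi\triangleq\pi_0+\nu$ in the same sense.

For each $N$, the truncated loss $\min(\ell,N)$ is continuous in $t$. Letting $N\to\infty$ gives
\begin{equation}\label{eq:lsc}
R(\theta,\delta)\le\liminf_nR(\theta,\delta_n)\le D .
\end{equation}
In particular, almost surely some point of the list is finite. Replacing the infinite points by a finite point of the list does not change the loss. So $\delta$ is an ordinary rule, and it is minimax.

Every minimax rule $\delta'$ is feasible in \eqref{eq:Pn}. By \eqref{eq:lsc} and Fatou's lemma,
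\[
\int R(\cdot,\delta)\,d\pi_0\le\liminf_n\int R(\cdot,\delta_n)\,d\pi_{0,n}\le\int R(\cdot,\delta')\,d\pi_0 .
\]
This proves the second assertion.

For the third, define
\[
P(x,t)\triangleq\int\ell(\theta,t)\phi(\theta-x)\,d\pi(\theta),\qquad V(x)\triangleq\inf_{t\text{ finite}}P(x,t).
\]
Define $P_n,V_n$ in the same way from $\pi_n$, and let a superscript $N$ indicate that $\ell$ is replaced by $\min(\ell,N)$. For finite $t$, the integrand belongs to $C_0(\R^d)$, so $\limsup V_n\le V$. The functions $V_n$ are uniformly bounded on each ball $B_K$.

As $x$ ranges over $B_K$ and $t$ over the compact action space, the truncated integrands form a compact subset of $C_0(\R^d)$. Hence $P_n^N\to P^N$ uniformly there. Since $\delta_n$ is Bayes for $\pi_n$,
\[
\int_{B_K}\!\int P^N\delta(dt\mid x)\,dx=\lim_n\int_{B_K}\!\int P_n^N\delta_n(dt\mid x)\,dx\le\limsup_n\int_{B_K}V_n\,dx\le\int_{B_K}V\,dx .
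\]
Letting $N$ and $K$ tend to infinity gives $\int R(\cdot,\delta)\,d\pi\le\int V\,dx$. Thus $\delta$ is Bayes for $\pi$.

Finally, a rule dominating $\delta$ would be minimax, so both risks would be continuous by Lemma~\ref{le:lip}. If $\pi_0$ has full support, that rule would have a strictly smaller $\pi_0$-average risk. This contradicts the second assertion.\hfill$\square$

\section{Proof of Theorem~\ref{th:conv}}\label{ap:conv}
Suppose that $\delta$ is minimax and Bayes for a regular prior $\pi$. We first describe $\delta$ far from the origin, and then average its risk against a truncated multiple of $|\theta|^{2-d}$. Write $r=|x|$, $\omega=x/r$ and $\mu=\nabla\log\pi(x)$.

\emph{Step 1: the Bayes list.} Integrating $|\nabla\log\pi|$ along a segment shows that $\pi(x+u)/\pi(x)$ and its reciprocal are at most $C\langle u\rangle^N$. Taylor's formula then gives
\begin{equation}\label{eq:ratio}
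\pi(x+u)/\pi(x)=1+\mu\cdot u+O(\langle x\rangle^{-2}\langle u\rangle^N).
\end{equation}
For almost every $x$, the list is almost surely $x+A$, where $A$ minimizes $\E[f_A(U)\pi(x+U)]/\pi(x)$. This minimum is bounded above by a constant, and below by $c(\dist(0,A)-1)_+^2$. Hence $f_A(u)\le C\langle u\rangle^2$, uniformly in $x$.

Comparison with an optimal codebook in \eqref{eq:ratio} gives $J(A)=D+O(\langle x\rangle^{-1})$. By compactness, $E\triangleq M_A/2$ satisfies
\begin{equation}\label{eq:E}
E\succeq(e-o(1))I,\qquad\tr E=D+o(1)\qquad\text{as }r\to\infty .
\end{equation}
Translating $A$ cannot lower its posterior loss, so $\E[\nabla f_A(U)\pi(x+U)]=0$. By \eqref{eq:mom} and \eqref{eq:ratio},
\begin{equation}\label{eq:bmu}
b_A=-2E\mu+O(\langle x\rangle^{-2}).
\end{equation}
Also $\E f_A(U+\mu)\ge D$, by the definition of $D$. Expanding the left side to second order and using \eqref{eq:bmu} gives
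\begin{equation}\label{eq:J}
J(A)-D\ge\mu^TE\mu-O(\langle x\rangle^{-3}).
\end{equation}

\emph{Step 2: averaging the risk.} For large $K$, choose a smooth $\psi\ge0$ supported in $1\le r\le2K$, equal to $r^{2-d}$ for $2\le r\le K$, and satisfying $|\nabla^j\psi|\le Cr^{2-d-j}$ for $j\le3$. Below, any randomization is averaged out implicitly. Minimaxity and Taylor's formula give
\begin{align*}
0&\ge\int(R-D)\psi\,d\theta=\int\E[(f_A(U)-D)\psi(x+U)]\,dx\\
&=\int\Big\{(J(A)-D)\big(\psi+\tfrac12\Delta\psi\big)+b_A\cdot\nabla\psi+E:\nabla^2\psi\Big\}dx+O\Big(\int|\nabla^3\psi|\,dx\Big).
\end{align*}
The remainder and the term containing $\Delta\psi$ are $O(1)$, uniformly in $K$. On the two cutoff annuli we discard $(J(A)-D)\psi\ge0$, and the remaining terms there contribute $O(1)$.

On $2\le r\le K$ we have $\nabla\psi=-(d-2)r^{1-d}\omega$ and $\nabla^2\psi=-(d-2)r^{-d}(I-d\,\omega\omega^T)$. Put $\xi=r\mu+(d-2)\omega$, which is bounded. Using \eqref{eq:bmu} and \eqref{eq:J}, and completing the square, we find
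\begin{equation}\label{eq:avg}
\int_{2\le r\le K}r^{-d}\big\{\xi^TE\xi+2(d-2)\,\omega^TE\omega-(d-2)\tr E\big\}\,dx\le C .
\end{equation}
Let $\beta\triangleq-r\mu\cdot\omega$. Then $|\xi|^2\ge(\beta-d+2)^2\ge4+4(\beta-d)$. By \eqref{eq:E}, the expression in braces is at least
\[
-\eta+4e(\beta-d)-o(1).
\]
This also holds for $d=1$, where $E=D+o(1)$ and $e=D$.

\emph{Step 3: properness.} Let $m(r)$ be the mean of $\log\pi$ over the sphere of radius $r$. The mean of $\beta$ over that sphere is $-rm'(r)$. So \eqref{eq:avg} implies
\[
(-\eta-o(1))\log K+4e\{-m(K)-d\log K\}\le C .
\]
By Jensen's inequality, $\int_1^\infty\exp\{m(r)\}\,r^{d-1}dr<\infty$. Hence $m(K)\le-d\log K$ along some sequence $K\to\infty$. This contradicts the last display, because $\eta<0$.\hfill$\square$

\section{The Two-Agent Centroid Equations}\label{ap:pair}
We prove \eqref{eq:b}. Let $x=r\omega$. The numbers $b_\pm(r)$ form an optimal two-point quantizer of the density proportional to $\phi(z)g_r(z)$, where
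\[
g_r(z)\triangleq\E[\pi_L(x+z\omega+Y)]/\pi_L(x)
\]
and $Y$ is standard normal in $\omega^\perp$.

Give $C^2$ functions the norm $\|g\|=\max_{j\le2}\sup_z\exp(-|z|)\,|g^{(j)}(z)|$. For $L\ge1$ we have $|\nabla^j\log\pi_L|\le C_jS^{-j}$ for all $j\ge1$, and the ratios $S(|x+u|)/S(|x|)$ lie between $(1+|u|)^{-1}$ and $1+|u|$. Also $\nabla\log\pi_L(x)=-\kappa\omega$ and $(\nabla^2\log\pi_L(x))\omega=-\kappa'\omega$. Taylor's formula therefore gives
\begin{equation}\label{eq:g}
\|g_r-1+\kappa z\|=O(S^{-2}),\qquad\|\partial_rg_r+\kappa'z\|=O(S^{-3}).
\end{equation}

With $\bar b=(b_++b_-)/2$, the centroid equations are
\[
\int_{\bar b}^\infty(b_+-z)\phi g\,dz=0,\qquad\int_{-\infty}^{\bar b}(b_--z)\phi g\,dz=0 .
\]
Their left sides are $C^2$ functions of $(b_+,b_-,g)$. At $(a,-a,1)$, the Jacobian with respect to $(b_+,b_-)$ is
\[
\frac12I-\frac1{2\pi}\begin{pmatrix}1&1\\1&1\end{pmatrix},
\]
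whose eigenvalues are $\frac12$ and $\frac12-\frac1\pi$. The implicit function theorem gives a locally unique $C^2$ solution $b(g)$ near $g=1$.

The optimal pair for the standard normal law is unique, and $g_r\to1$ uniformly in $r$ as $L\to\infty$. Hence, for large $L$, the global optimizer is close to $(a,-a)$ and equals $b(g_r)$.

The choice $g(z)=\exp(sz)$ translates the normal law by $s$. So the derivative of $b$ at $1$ in the direction $z$ is $(1,1)$. Using \eqref{eq:g}, together with $\kappa=O(S^{-1})$ and $\kappa'=O(S^{-2})$, we conclude that
\[
b_\pm=\pm a-\kappa+O(S^{-2}),\qquad b_\pm'=-\kappa'+O(S^{-3}).
\]
This is \eqref{eq:b}.\hfill$\square$

\end{document}
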